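# A TIME DISCRETIZATION OF ORDER 3/2 IN $L^2$ FOR PARABOLIC OBSTACLE PROBLEMS WITH REGULAR DATA – PROXIMAL REGULARIZATION AND THE MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parabolic obstacle problem with a time-independent operator is discretized in time by a backward difference formula with $m+1$ steps. Each time step requires one elliptic obstacle problem. We suppose that the semigroup is sub-Markovian and obeys a pointwise derivative bound, as it does for standard symmetric uniformly elliptic operators. The right-hand side is $C^2$ in time with values in $L^\infty$, and the initial data are compatible. For every sufficiently large fixed $m$, the error with step size $\tau$ is $O(\tau^{3/2})$ in $L^2$ and $O(\tau^{1+1/p})$ in $L^p$, $p\ge2$. Nothing is assumed about the contact set. For the standard operators, piecewise polynomials of fixed degree on a prescribed time grid cannot give better orders uniformly in the data. The proof treats the formula as the limit of a proximal elliptic regularization.

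*2020 Mathematics Subject Classification.* 65K15, 65M15, 35K85, 47J25.

*Key words and phrases.* Parabolic variational inequalities, proximal point methods, elliptic regularization, error estimates.

## 1. INTRODUCTION

Let $(\Omega,dy)$ be a finite measure space and $H=L^2(\Omega)$, with inner product $(\cdot,\cdot)$. Let $V$ be a Hilbert space embedded densely and continuously in $H$, and let $a$ be a continuous bilinear form on $V$. With $K=\{v\in V:v\ge0\}$, we study the obstacle problem

$$
\textbf{(P)}\qquad
\begin{aligned}
&\text{find } u\in H^1(0,T;H)\cap L^2(0,T;V),\ u(0)=u_0,\ \text{such that for a.e. } t\\
&u(t)\in K,\quad (u',v-u)+a(u,v-u)\ge(f,v-u)\quad\forall v\in K.
\end{aligned}
$$

Even for smooth data, $u'$ may jump when the solution reaches the obstacle. Work on the time discretization of (P) has taken the following directions:

- The implicit Euler method was analyzed by JOHNSON [14]. Its order 1 for general evolution inequalities of parabolic type was established by BAIOCCHI [4], RULLA [20] and SAVARÉ [22], and for variable steps in [18].
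- For regular data, SAVARÉ [21] proved that $u\in H^s(0,T;H)$ for all $s<3/2$. Thus the solution can be approximated in $L^2$ considerably better than Euler's method approximates it.
- Formulas of second order perform well in computations [5], [12]. The available error bounds, however, are of low order [5] or, for related Bellman equations, presuppose piecewise smoothness of the solution [6].
- Space-time finite element methods have been analyzed under regularity hypotheses on the solution [9].

To our knowledge, no order above 1 has been proved under conditions on the data alone. Both usual tools meet an obstruction. Energy estimates control the norm of $L^\infty(0,T;H)$, in which order 1 is the best possible on a prescribed grid (see Section 7). Comparison arguments need a positivity preserving scheme, and the classical methods which have this property for all step sizes are of order at most 1 [7].

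Our starting point is Appendix I of KAPLAN and TICHATSCHKE [15]. The elliptic regularization of LIONS [17] adds a term such as $-\chi u''$ to a parabolic inequality. In [15] this term is made proximal: it acts on the difference of two consecutive iterates, so that it leaves no bias in the limit. Now, the backward difference quotient equals the central one minus $\tau/2$ times the second difference quotient. Hence Euler's method is itself an elliptic regularization, with $\chi=\tau/2$, and it owes both its maximum principle and its low order to this term. This suggests making the term proximal, so that the maximum principle holds in each iteration while the limit is more accurate.

We carry this out for a one-sided version of the regularizing term. The limit is the scheme in which $u'(t_n)$ is replaced by

$$
\Lambda_\tau U_n=\frac{U_n-U_{n-1}}{\tau}+\frac{(U_n-U_{n-1})-(U_{n-m}-U_{n-m-1})}{2m\tau}.\tag{1.1}
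$$

This formula is exact for quadratic polynomials, and for $m=1$ it is BDF2. Let $U_\tau$ be the piecewise linear interpolant of the discrete solution. Suppose that the semigroup satisfies a maximum principle and a pointwise derivative bound (Assumption 1), and that the data are regular in time and compatible (Assumption 2). Our main result, Theorem 2, then gives

$$
\|U_\tau-u\|_{L^p(\Omega\times(0,T))}=O(\tau^{1+1/p}),\qquad 2\le p\le\infty,
$$

for every fixed $m\ge m_0$. Here $m_0$ depends only on the operator and on $T$. We need no regularity of the free boundary, no non-degeneracy of $f$, and no monotonicity of $u$ in time. The value of $m_0$ produced by the proof is large, and the case $m=1$ remains open. Discretization in space is not treated.

Several ingredients are known. The proximal iteration is a defect correction in the sense of STETTER [23]. Treating a consistency error as a perturbation of the obstacle goes back to maximum norm estimates for elliptic problems [3]. Averaged translates of a solution serve as supersolutions in the method of KRYLOV [16]. Semiconvexity in time is also a familiar property of obstacle problems, cf. [2]. The new element is a weight, built from $\epsilon$-subdifferentials in time of the solution, in which the non-monotone scheme is stable.

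Section 2 describes the method and the assumptions. Convergence of the proximal iterations is proved in Section 3. The weight is constructed in Section 4, and the error estimate follows in Section 5. Appendix I verifies Assumption 1 for elliptic operators, and Appendix II shows that the orders are optimal.

## 2. THE DISCRETE PROBLEM AND ITS PROXIMAL REGULARIZATION

Let $A$ be the operator in $H$ associated with $a$. Inequalities between functions are understood almost everywhere.

**Assumption 1.**

(i) The form $a(v,v)+(v,v)$ is coercive on $V$.

(ii) For $v\in V$ and any constant $c\ge0$, we have $(v-c)^+\in V$ and $a(v,(v-c)^+)\ge0$.

(iii) There are constants $c_A,\sigma\ge1$ such that the semigroup $P_t=e^{-tA}$ satisfies

$$
|AP_tv|\le\frac{c_A}{t}\,P_{\sigma t}|v|\qquad\forall v\in H,\quad 0<t\le1/\sigma .
$$

**Assumption 2.**

(i) $f\in C^2([0,T];L^\infty(\Omega))$.

(ii) $u_0\in K\cap D(A)$, and there are $u_1\in D(A)$ and $\lambda_0\ge0$ with $u_1,Au_1,\lambda_0\in L^\infty(\Omega)$ such that

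$$
u_1+Au_0=f(0)+\lambda_0,\qquad \lambda_0u_0=\lambda_0u_1=0 .
$$

The size of the data is measured by

$$
\mathcal D=\|f\|_{C^2([0,T];L^\infty)}+\|u_1\|_\infty+\|Au_1\|_\infty+\|\lambda_0\|_\infty .
$$

Some comments on these conditions are in order.

- By (1-i) and (1-ii), $a(v,v)\ge0$ for all $v$. The semigroup is analytic and positive, and $P_t1\le1$ (see [19]). Condition (1-iii) is discussed in Appendix I.
- With $\lambda_0=0$, condition (2-ii) is a usual compatibility condition for the linear equation $u'+Au=f$. With $u_1=0$, it describes a start from a stationary solution for $f(0)$. This includes $u_0=0$ with any bounded $f(0)\le0$.
- A non-zero obstacle can be subtracted from $u$, provided the new data satisfy Assumption 2.

We put $L=\partial_t+A$ and use two maximum principles.

**(E)** Let $x\in D(A)$, $c\ge0$ and $\tau>0$. If $x+\tau Ax\le c$ on $\{x>c\}$, then $x\le c$.

**(M)** Let $x\in H^1(s,s';H)\cap L^2(s,s';D(A))$, $c\ge0$ and $0\le g\in L^1(s,s')$. If $x(s)\le c$ and $Lx\le g(t)$ on $\{x>c\}$, then $x(t)\le c+\int_s^tg$.

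They follow from (1-ii) by testing with $(x-c)^+$ and $(x-c-\int_s^tg)^+$, respectively.

Let $\tau=T/N\le1$ and $t_n=n\tau$. A sequence $Z=(Z_n)_{n\le N}$ in $H$ is called *admissible* if $Z_n=u_0+t_nu_1$ for $n\le0$. The discrete problem reads

$$
(\mathbf P_\tau)\qquad
\begin{aligned}
&\text{find an admissible } U \text{ such that, for } 1\le n\le N,\ U_n\in K \text{ and}\\
&(\Lambda_\tau U_n,v-U_n)+a(U_n,v-U_n)\ge(f(t_n),v-U_n)\quad\forall v\in K .
\end{aligned}
$$

For each $n$ this is a coercive elliptic variational inequality, so $U$ exists and is unique.

Introduce the operators

$$
\delta Z_n=Z_n-Z_{n-1},\qquad \mathcal EZ_n=\frac1m\sum_{i=0}^{m-1}Z_{n-i},\qquad
\mathcal R=-\frac1{2\tau}\delta^2\mathcal E .
$$

Then $\mathcal R$ is a one-sided approximation of $-\frac\tau2\frac{d^2}{dt^2}$, and $\Lambda_\tau+\mathcal R=\delta/\tau$.

**Proximal method:** *Choose an admissible $Z^0$ and put $Z^{k+1}=\mathcal TZ^k$. Here $Y=\mathcal TZ$ is the admissible sequence such that, for $1\le n\le N$, $Y_n\in K$ and*

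$$
\big(\Lambda_\tau Y_n+\mathcal R(Y-Z)_n,\,v-Y_n\big)+a(Y_n,v-Y_n)\ge(f(t_n),v-Y_n)\quad\forall v\in K .
$$

Each iteration is an implicit Euler method with a modified right-hand side, and $U$ is the only fixed point of $\mathcal T$. With $L_\tau=\delta/\tau+A$, we have $Y_n\in D(A)$ and

$$
L_\tau Y_n=f(t_n)+M_n-\frac1{2\tau}\delta^2\mathcal EZ_n,\qquad Y_n\ge0,\quad M_n\ge0,\quad M_nY_n=0,\tag{2.1}
$$

where $M_n\in H$. This is the usual regularity result obtained by penalization [8]: by (1-ii), testing the penalized equation with the penalty term bounds that term in $H$. Owing to (2-ii), the relations (2.1) also hold for $n=0$, with $M_0=\lambda_0$.

**Remark 1.** The operator $\mathcal R$ is not symmetric. The iteration is therefore an analogue of the process (6.5) in [15], and not a special case of it. We need it only for the analysis, since $U$ is computed directly from $(\mathrm P_\tau)$.

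Unless another dependence is indicated, $C$ and $c_0,c_1,\dots$ denote constants depending only on $c_A$, $\sigma$ and $T$.

## 3. CONVERGENCE OF THE PROXIMAL ITERATIONS

Put $R=(I+\tau A)^{-1}$. For a sequence $q=(q_n)_{n\le N}$ in $H$ which is constant for $n\le n_0$, define

$$
(\mathcal Gq)_n=\sum_{i\ge0}R^{i+1}\delta^2q_{n-i}.
$$

The sum is finite, belongs to $D(A)$, and vanishes for $n\le n_0$. Moreover,

$$
L_\tau\mathcal Gq=\tau^{-1}\delta^2q.\tag{3.1}
$$

The first lemma says that $\mathcal G$ is small on slowly varying sequences.

**Lemma 1.** *Let Assumption 1 hold, and let $t_{n_0}\ge-3$, $n_0<n\le N$, $\nu\ge1$ and $0\le h\in H$. Suppose that*

$$
P_r|q_{n-i}-q_n|\le\min\Big\{\frac i\nu,1\Big\}\Big(\nu+i+\frac r\tau\Big)^{3/4}h
\qquad(1\le i\le n-n_0,\ r\ge0).\tag{3.2}
$$

*Then $|(\mathcal Gq)_n|\le C\nu^{-1/8}h$.*

*Proof.* Let $G_i=R^{i+1}$ for $i\ge0$ and $G_i=0$ for $i<0$. Put $G_i'=G_i-G_{i-1}$, $G''_i=G'_i-G'_{i-1}$ and $l=n-n_0$. Summation by parts, applied to $q-q_{n_0}$, gives

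$$
(\mathcal Gq)_n=\sum_{i=0}^{l}G''_i(q_{n-i}-q_{n_0})=\sum_{i=1}^{l}G''_i(q_{n-i}-q_n)+G'_l(q_n-q_{n_0}).\tag{3.3}
$$

Here $G'_i=-\tau AR^{i+1}$ for $i\ge1$, $G_1''=R^2-2R$, and $G''_i=\tau^2A^2R^{i+1}$ for $i\ge2$. Also,

$$
R^{i+1}=\int_0^\infty\frac{s^i}{i!}e^{-s}P_{s\tau}\,ds.\tag{3.4}
$$

For $t>1/\sigma$ we write $AP_t=P_{t-1/\sigma}AP_{1/\sigma}$, and for all $t$ we have $A^2P_t=(AP_{t/2})^2$. Hence (1-iii) yields, for $j=1,2$ and every $t>0$,

$$
|A^jP_tv|\le C(1+t^{-j})P_{t'}|v|\qquad\text{with some } t'=t'(j,t)\le\sigma t .
$$

Suppose that $1\le i\le l$ and $P_r|v|\le(\nu+i+r/\tau)^{3/4}h$ for all $r\ge0$. We use the inequalities $(\nu+i+\sigma s)^{3/4}\le(\nu+i)^{3/4}(1+\sigma s/i)$ and $i\tau\le T+3$. For $i\ge j$ they give

$$
|\tau^jA^jR^{i+1}v|\le C(\nu+i)^{3/4}h\int_0^\infty\frac{s^i}{i!}e^{-s}(\tau^j+s^{-j})\Big(1+\frac{\sigma s}{i}\Big)ds\le C\,i^{-j}(\nu+i)^{3/4}h .
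$$

For $i=1$, the bound $|G_1''v|\le C(\nu+1)^{3/4}h$ follows directly from (3.4). Inserting these estimates and (3.2) into (3.3), we obtain

$$
|(\mathcal Gq)_n|\le Ch\Big(\nu^{-1/4}\sum_{i\le\nu}\frac1i+\sum_{i>\nu}i^{-5/4}+\nu^{-1/4}\Big)\le C\nu^{-1/8}h.\qquad\square
$$

For sequences we write $\|Z\|_\infty=\max_{0\le n\le N}\|Z_n\|_\infty$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is $m_1=m_1(c_A,\sigma,T)$ such that, for $m\ge m_1$ and admissible $Z,Z'$,*

$$
\|\mathcal TZ-\mathcal TZ'\|_\infty\le\tfrac12\|Z-Z'\|_\infty .
$$

*In particular, $\|Z^k-U\|_\infty\le2^{-k}\|Z^0-U\|_\infty$.*

*Proof.* We may suppose that $z=Z-Z'$ is bounded. For any sequence $z$,

$$
\mathcal Ez_{n-i}-\mathcal Ez_n=\sum_{l=0}^{m+i-1}\alpha_{il}\,z_{n-l},\qquad\sum_l|\alpha_{il}|=2\min\{i/m,1\}.\tag{3.5}
$$

Put $\zeta=\frac12\mathcal G\mathcal Ez$ and $c=\|\zeta\|_\infty$. Lemma 1 with $\nu=m$ gives $c\le Cm^{-1/8}\|z\|_\infty$.

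Let $Y=\mathcal TZ$ and $Y'=\mathcal TZ'$ have the multipliers $M$ and $M'$. By (2.1) and (3.1), the sequence $x=Y-Y'+\zeta$ satisfies $L_\tau x=M-M'$ and $x_0=0$. Suppose that $x_{n-1}\le c$. On $\{x_n>c\}$ we have $Y_n>Y_n'\ge0$. On this set, therefore, $M_n=0$ and $x_n+\tau Ax_n\le x_{n-1}\le c$. By (E), $x_n\le c$.

Thus $Y-Y'\le2c$, and by symmetry $\|Y-Y'\|_\infty\le2c$. It remains to take $m_1$ large enough. $\square$

## 4. THE USE OF THE $\epsilon$-SUBDIFFERENTIAL IN TIME

In this section and the next, Assumptions 1 and 2 are in force. Problems (P) and $(\mathrm P_\tau)$ are positively homogeneous in the data, so in the lemmas and proofs we suppose that $\mathcal D\le1$.

Extend $f$ to $[0,\infty)$ as a $C^2$ function of norm at most $C$ which vanishes for $t\ge T+1$. We consider (P) on this half-line and put $\lambda=Lu-f$. For $t<0$ we set

$$
u(t)=u_0+tu_1,\qquad\lambda(t)=\lambda_0,\qquad f(t)=f(0)+tAu_1 .
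$$

Write $\Delta_\ell g(t)=g(t+\ell)-2g(t)+g(t-\ell)$. The extended function $f$ is continuous, and $f'$ has bounded variation on $\mathbb R$. Hence

$$
\int_{\mathbb R}\|\Delta_\ell f(t)\|_\infty\,dt\le C\ell^2\qquad\forall\ell>0.\tag{4.1}
$$

**Lemma 2.** *Problem (P) has a unique solution. Its extension satisfies $Lu=f+\lambda$, $\lambda\ge0$ and $\lambda u=0$ on $\Omega\times\mathbb R$. Moreover,*

$$
|u'|\le C,\qquad\|Au(t)\|_\infty\le C\quad(t\ge-2),\qquad\Delta_\ell u\ge-C\ell^2\quad(\ell>0).
$$

*Proof.* Uniqueness follows from $a(v,v)\ge0$. For existence, solve

$$
Lu_\varepsilon=f+\lambda_\varepsilon,\qquad\lambda_\varepsilon=\varepsilon^{-1}(-u_\varepsilon)^+,\qquad u_\varepsilon(0)=u_0.
$$

Apply (M) to $x=-u_\varepsilon$ with $c=\varepsilon\sup_{t\ge0}\|f(t)\|_\infty$ and $g=0$. This gives $0\le\lambda_\varepsilon\le C$. Therefore

$$
(\lambda_\varepsilon-\lambda_{\varepsilon'})(u_\varepsilon-u_{\varepsilon'})\le C(\varepsilon+\varepsilon'),
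$$

and $u_\varepsilon$ converges in $H$, locally uniformly in time. Along a subsequence, $\lambda_\varepsilon$ converges weakly-$*$. The limits satisfy $Lu=f+\lambda$, $u\ge0$, $0\le\lambda\le C$ and $\lambda u=0$. Maximal regularity shows that $u'$ and $Au$ are locally square integrable with values in $H$. For $t<0$, the asserted relations between $u$, $f$ and $\lambda$ follow from (2-ii).

Principle (M) for $x=\pm(u-u_0)$ gives $\|u(\ell)-u_0\|_\infty\le C\ell$. Next take $x=\pm(u(\cdot+\ell)-u)$ for $t\ge0$. On $\{x>0\}$ the larger of the two functions is positive, so its multiplier vanishes. Thus $Lx\le\|f(t+\ell)-f(t)\|_\infty$ there, and (M) gives $|u'|\le C$. The equation now bounds $Au(t)$ for a.e. $t\ge-2$. Since $A$ is closed, the bound holds for all $t\ge-2$.

For $x=u_0+tu_1-u$ and $t\ge0$ we have $Lx\le Ct+\lambda_0$. On $\{x>0\}$ the function $u_0+tu_1$ is positive, so $\lambda_0=0$ there. Hence

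$$
u(t)\ge u_0+tu_1-Ct^2\qquad(t\ge0).\tag{4.2}
$$

Finally, let $x=-\Delta_\ell u$, which vanishes for $t\le-\ell$. Consider a point where $\lambda>0$, so that $u(t)=0$. There are three cases.

- If $t\ge\ell$, then $u(t\pm\ell)\ge0$, and so $x\le0$.
- If $-\ell<t<0$, then $u_0=u_1=0$ at this point, and $x=-u(t+\ell)\le0$.
- If $0<t<\ell$, then (4.2) gives $u_1\le Ct$. Hence $x\le-u(t-\ell)\le(\ell-t)u_1\le C\ell^2$.

Thus $\lambda=0$ on $\{x>C\ell^2\}$, and there $Lx\le\|\Delta_\ell f(t)\|_\infty$. Now (M) and (4.1) finish the proof. $\square$

By Lemma 2 we can fix $c_0>0$ such that, for a.e. $y$, the function $\varphi(t)=u(y,t)+c_0t^2/2$ is convex and

$$
d_\ell(t):=\Delta_\ell\varphi(t)=\int(\ell-|s-t|)^+\,\mu(ds)\ge\ell^2,\qquad\mu=\varphi''.\tag{4.3}
$$

The dependence on $y$ will be suppressed. Note that $d_\ell/\ell$ is non-decreasing in $\ell$, and that $d_\ell\le C\ell$ for $\ell\le2$.

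Let $\nu_0\ge1$ be a parameter with $\nu_0\tau\le1$, and define $J$ by $1\le2^J\tau<2$. For $\epsilon\ge0$ and $t\in[-1,T]$ put

$$
\omega_\epsilon(t)=\min_{\nu_0\tau\le\ell\le1}\frac{d_\ell(t)+\epsilon}{\ell},\qquad
W(t)=\sum_{j=0}^J2^{-3j/4}\,\omega_{2^j\tau}(t).\tag{4.4}
$$

The first expression imitates the length of the $\frac\epsilon2$-subdifferential of $\varphi$ at $t$. That length results if the increments to the right and to the left vary independently over $(0,\infty)$. As with the enlargements in [15, Section 5], a positive $\epsilon$ provides continuity properties which the subdifferential itself lacks.

Let $\operatorname{osc}(t,s)$ denote the essential oscillation of $u'(y,\cdot)$ on $[t-s,t+s]$.

**Lemma 3.** *For $t,t'\in[-1,T]$, $r\ge0$ and $s>0$,*

(i) $\sqrt\tau\le W(t)\le C$;

(ii) $P_rW(t')\le C\big(1+(r+|t-t'|)/\tau\big)^{3/4}\,W(t)$;

(iii) $P_r\operatorname{osc}(t,s)\le C\big(1+(r+s)/\tau\big)^{3/4}\,W(t)$;

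(iv) $\int_0^TW(t)^2\,dt\le C(\nu_0)\,\tau$ *a.e. in $\Omega$.*

*The constants in* (i)–(iii) *do not depend on $\nu_0$.*

*Proof.* From (4.3) we get $\omega_\epsilon\ge2\sqrt\epsilon$. The choice $\ell=1$ gives $\omega_\epsilon\le C$ for $\epsilon\le2$. This proves (i).

The left-hand sides of (ii) and (iii) are bounded by $C$. In view of (i), we may therefore suppose that $r+|t-t'|\le1$ and $r+s\le1$.

The function $\epsilon\mapsto\omega_\epsilon$ is increasing, and $\omega_{b\epsilon}\le b\,\omega_\epsilon$ for $b\ge1$. Consequently $\omega_{\epsilon+\rho}\le2\omega_\epsilon+2\omega_\rho$. Comparison with a single term of $W$ also gives

$$
\omega_\rho\le C(1+\rho/\tau)^{3/4}W\qquad(0\le\rho\le C).\tag{4.5}
$$

We have $d_\ell=\Delta_\ell u+c_0\ell^2$, $P_r1\le1$ and $\|P_rv-v\|_\infty\le r\|Av\|_\infty$. Lemma 2 therefore gives, for $\ell\le1$,

$$
P_r\big(d_\ell(t')+\epsilon\big)\le d_\ell(t)+\epsilon+\rho,\qquad\rho=C(r+|t-t'|).
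$$

Divide by $\ell$, use the positivity of $P_r$, and minimize over a countable dense set of values of $\ell$. The result is

$$
P_r\omega_\epsilon(t')\le\omega_{\epsilon+\rho}(t).\tag{4.6}
$$

Summation yields $P_rW(t')\le2W(t)+6\omega_\rho(t)$, and (ii) follows from (4.5).

By (4.3),

$$
\operatorname{osc}(t,s)\le\mu([t-s,t+s])+2c_0s\le C\,\frac{d_{2s}(t)}{2s}.
$$

If $\ell\ge2s$, the last quotient is at most $d_\ell/\ell$. If $\ell<2s$, it is at most $C\le C\cdot2s/\ell$. Hence $\operatorname{osc}(t,s)\le C\omega_{2s}(t)$, and (iii) follows from (4.6) and (4.5).

To prove (iv), fix $y$ and $\epsilon\in[\tau,2]$. Choose $\eta=C\nu_0\epsilon\ge\epsilon$ so that $d_{\nu_0\tau}\le\eta$. For $t\in\mathbb R$ define $\ell(t)\ge\nu_0\tau$ by the equation $d_{\ell(t)}(t)=\eta$. Then

$$
\omega_\epsilon(t)\le\frac{2\eta}{\min\{\ell(t),1\}} .
$$

The integral in (4.3) shows that $d_{\ell+|t-s|}(s)\ge d_\ell(t)$. Thus $|\ell(t)-\ell(s)|\le|t-s|$. If $|t-s|<\ell(t)$, it follows that

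$$
\ell(t)-|t-s|\le\ell(s),\qquad 3\ell(t)\ge\ell(s)+|t-s| .
$$

Using (4.3) and Fubini's theorem, we find

$$
\begin{aligned}
\int_{\{t\in[0,T]:\ \ell(t)<1\}}\frac{\eta\,dt}{\ell(t)^2}
&\le\int_{[-1,T+1]}\int_{\mathbb R}\frac{(\ell(t)-|t-s|)^+}{\ell(t)^2}\,dt\,\mu(ds)\\
&\le\int_{[-1,T+1]}\int_{\mathbb R}\frac{9\,\ell(s)\,dt}{(\ell(s)+|t-s|)^2}\,\mu(ds)\\
&=18\,\mu([-1,T+1])\le C .
\end{aligned}
$$

Therefore $\int_0^T\omega_\epsilon^2\,dt\le4\eta^2T+C\eta\le C(\nu_0)\epsilon$. Finally,

$$
\|W\|_{L^2(0,T)}\le C(\nu_0)\sum_{j\ge0}2^{-3j/4}(2^j\tau)^{1/2}\le C(\nu_0)\sqrt\tau.\qquad\square
$$

## 5. RATE OF CONVERGENCE

Point values of $u'$ are too irregular for a consistency estimate, so we compare $U$ with averages of $u$. For a function $g$ of time, put

$$
\hat g_n=\frac1\tau\int_{t_{n-1}}^{t_{n+1}}\Big(1-\frac{|t-t_n|}\tau\Big)g(t)\,dt,\qquad
b[g]_n=\frac1\tau\int_{t_n}^{t_{n+1}}\frac{t-t_n}{\tau}\,g(t)\,dt .
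$$

The mean $\bar g_n$ of $g$ over $[t_n,t_{n+1}]$ equals $\hat g_n+\delta b[g]_n$. Integration by parts gives $\widehat{g'}=\delta\bar g/\tau$. Hence

$$
L_\tau\hat g+\tau^{-1}\delta^2b[g]=\widehat{Lg}.\tag{5.1}
$$

Given an admissible $Z$, put

$$
Y=\mathcal TZ,\qquad e=Y-\hat u,\qquad\zeta=\mathcal G\big(\tfrac12\mathcal EZ-b[u]\big).
$$

Since $u$ is affine for $t\le0$, we have $Y_n=Z_n=\hat u_n$ for $n\le-1$, and the argument of $\mathcal G$ is constant for these $n$. Thus $e_{-1}=\zeta_{-1}=0$. Relations (2.1), (3.1) and (5.1) give

$$
L_\tau(e+\zeta)_n=f(t_n)-\hat f_n+M_n-\hat\lambda_n\qquad(0\le n\le N).\tag{5.2}
$$

We abbreviate $W_n=W(t_n)$. In the next two lemmas, the constants are independent of $m$ and $\nu_0$.

**Lemma 4.** *There are $c_1,c_2$ such that, for $0\le n\le N$:*

(i) $|\hat u_n-u(t_n)|\le c_1\tau W_n$;

(ii) $\hat\lambda_n=0$ *on the set* $\{\hat u_n>c_1\tau W_n\}$;

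(iii) *if $|Z_i-\hat u_i|\le\kappa\tau W_i$ for $0\le i\le N$, then* $|\zeta_n|\le c_2(\kappa m^{-1/8}+m^2)\tau W_n$.

*Proof.* The averaging kernel is even, and $|\Delta_su(t_n)|\le s\operatorname{osc}(t_n,\tau)$ for $0<s\le\tau$. So (i) follows from Lemma 3(iii).

If $\hat\lambda_n(y)>0$, then $u(y,\cdot)$ vanishes on a subset of $(t_{n-1},t_{n+1})$ of positive measure. Its derivative vanishes a.e. on that subset. Therefore $|u|\le2\tau\operatorname{osc}(t_n,\tau)$ on the whole interval, which gives (ii).

For (iii), write

$$
\zeta=\tfrac12\mathcal G\mathcal Ez+\mathcal Gq,\qquad z=Z-\hat u,\qquad q=\tfrac12\mathcal E\hat u-b[u].
$$

By (3.5) and Lemma 3(ii), the sequence $\mathcal Ez$ satisfies (3.2) with $\nu=m$ and $h=C\kappa\tau W_n$.

Further, $q_n=\int u(t_n+s)\pi(s)\,ds$ with a kernel $\pi$ which does not depend on $n$. It is supported in $[-m\tau,\tau]$, and $\int\pi=0$, $\int|\pi|\le1$. Consequently,

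$$
|q_{n-i}-q_n|=\Big|\int\pi(s)\int_0^s\big(u'(t_{n-i}+s')-u'(t_n+s')\big)\,ds'\,ds\Big|\le m\tau\operatorname{osc}\big(t_n,(m+i)\tau\big).
$$

By Lemma 3(iii), $q$ satisfies (3.2) with $\nu=1$ and $h=Cm^2\tau W_n$. Now apply Lemma 1 to both sequences. $\square$

The main step is to show that a corrector $\zeta$ of size $\tau W$ causes an error of the same pointwise size. The barrier is made of second differences of the exact solution.

**Lemma 5.** *There are $c_3\ge1$ and $\nu_*\ge1$, depending only on $c_A,\sigma,T$, with the following property. Let $\gamma\ge\max\{1,2c_1\}$ and $\nu_0\ge\max\{\nu_*,6\gamma\}$. If*

$$
|\zeta_n|\le\tfrac14\gamma\tau W_n\qquad(0\le n\le N),
$$

*then $|e_n|\le c_3\gamma\tau W_n$ for $0\le n\le N$.*

*Proof. Step 1: the barrier.* Fix numbers $\ell_0,\dots,\ell_J\in[\nu_0\tau,1]$, independent of $y$ and $t$. Put

$$
\theta_j=\frac{\gamma\tau\,2^{-3j/4}}{\ell_j},\qquad
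\Gamma=\sum_j\theta_j\Delta_{\ell_j},\qquad
\beta=\sum_j\theta_j(c_0\ell_j^2+2^j\tau),
$$

$$
w_n=\Gamma u(t_n)+\beta=\sum_j\theta_j\big(d_{\ell_j}(t_n)+2^j\tau\big).
$$

Then

$$
w_n\ge\gamma\tau W_n\ge\tau^2,\qquad w_n\ge\sum_j\theta_j\ell_j^2.\tag{5.3}
$$

Moreover, $2\sum_j\theta_j\le6\gamma/\nu_0\le1$. Since $\lambda\ge0$, this implies

$$
-\widehat{\Gamma\lambda}\le\hat\lambda.\tag{5.4}
$$

The function $\Gamma u$ vanishes for $t\le-1$, so we can define $B=\widehat{\Gamma u}+\mathcal G\,b[\Gamma u]$. By (3.1) and (5.1),

$$
L_\tau B=\widehat{\Gamma f}+\widehat{\Gamma\lambda}.\tag{5.5}
$$

We claim that, for a suitable $\nu_*$,

$$
\tfrac34w_n\le B_n+\beta\le\tfrac54w_n\qquad(-1\le n\le N).\tag{5.6}
$$

Let $\ell=\nu\tau$ be one of the $\ell_j$, and put $g=\Delta_\ell u$. For $i\ge1$ write $o_i=\operatorname{osc}(t_n,\ell+i\tau)$. On $[t_{n-i},t_{n+1}]$ we have $|g|\le\ell o_i$ and $|g'|\le2o_i$. Hence

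$$
|b[g]_{n-i}-b[g]_n|\le\ell\min\{i/\nu,1\}\,o_i,\qquad|\hat g_n-g(t_n)|\le2\tau o_1 .
$$

By Lemma 3(iii), the second quantity is at most $C\ell\nu^{-1/4}W_n$, and $b[g]$ satisfies (3.2) with $h=C\ell W_n$. We apply Lemma 1, taking for $n_0$ the largest integer with $t_{n_0+1}\le-1$. Summing over $j$, we get

$$
|B_n+\beta-w_n|\le C\nu_0^{-1/8}\sum_j\theta_j\ell_j\,W_n\le C\nu_0^{-1/8}\gamma\tau W_n .
$$

In view of (5.3), this proves (5.6).

*Step 2: comparison.* Put $s_{-1}=\beta$ and

$$
s_n=s_{n-1}+\tau\|f(t_n)-\hat f_n\|_\infty+\tau\|\widehat{\Gamma f}_n\|_\infty .
$$

The norm of $f(t_n)-\hat f_n$ is at most $C\tau$ for $n=0$, and at most $C\tau^2$ for $n\ge1$. Together with (4.1) and (5.3), this gives

$$
0\le s_n-\beta\le C\tau^2+C\sum_j\theta_j\ell_j^2\le Cw_n.\tag{5.7}
$$

Fix a sign and let $x=\pm(e+\zeta)-B$. We show by induction that $x_n\le s_n$. For $n=-1$ this follows from (5.6). If $x_{n-1}\le s_{n-1}$, then (5.2), (5.4) and (5.5) give

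$$
x_n+\tau Ax_n\le s_n+\tau F_n,\qquad F_n=\pm(M_n-\hat\lambda_n)+\hat\lambda_n .
$$

On the set $\{x_n>s_n\}$ we have

$$
\pm e_n>B_n+\beta-|\zeta_n|\ge\tfrac12w_n\ge c_1\tau W_n .
$$

For the upper sign, Lemma 4(i) shows that $Y_n>u(t_n)\ge0$ on this set. Thus $F_n=M_n=0$ there.

For the lower sign, $\hat u_n>Y_n+c_1\tau W_n\ge c_1\tau W_n$ on this set. By Lemma 4(ii), $\hat\lambda_n=0$ there, and so $F_n=-M_n\le0$.

In both cases (E) yields $x_n\le s_n$.

*Step 3: choice of the increments.* From Step 2, (5.6) and (5.7),

$$
|e_n|\le|\zeta_n|+B_n+s_n\le c_3w_n .
$$

The left-hand side does not depend on $(\ell_0,\dots,\ell_J)$. By (4.4), the pointwise infimum of $w_n$ over a countable dense set of these tuples is $\gamma\tau W_n$. $\square$

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is $m_0=m_0(c_A,\sigma,T)$ such that, for each $m\ge m_0$, the piecewise linear interpolant $U_\tau$ of the solution of $(\mathrm P_\tau)$ has the following properties.*

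(i) *There are $C_m$ and $\tau_m>0$, depending only on $m,c_A,\sigma,T$, such that for $\tau\le\tau_m$ and $2\le p\le\infty$*

$$
\operatorname*{ess\,sup}_{y\in\Omega}\ \|U_\tau(y,\cdot)-u(y,\cdot)\|_{L^p(0,T)}\le C_m\,\mathcal D\,\tau^{1+1/p}.
$$

*In particular,*

$$
\|U_\tau-u\|_{L^2(0,T;H)}\le C_m|\Omega|^{1/2}\,\mathcal D\,\tau^{3/2}.
$$

(ii) *For almost every $(y,t)\in\Omega\times(0,T)$, we have $U_\tau(y,t)-u(y,t)=O(\tau^{3/2})$ as $N\to\infty$, with a constant depending on the point.*

*Proof.* As before, let $\mathcal D\le1$. Choose $m_0\ge m_1$ with $c_2c_3m_0^{-1/8}\le1/8$. For $m\ge m_0$ define, in this order,

$$
\gamma=\max\{1,\,2c_1,\,8c_2m^2\},\qquad\nu_0=\max\{\nu_*,6\gamma\},\qquad\tau_m=1/\nu_0 .
$$

Let $\mathcal Z$ be the set of admissible sequences $Z$ such that

$$
|Z_n-\hat u_n|\le c_3\gamma\tau W_n\qquad(0\le n\le N).
$$

By Lemma 4(i), it contains the sequence $(u(t_n))$. It is complete in the metric $\|Z-Z'\|_\infty$.

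For $Z\in\mathcal Z$, Lemma 4(iii) gives

$$
|\zeta_n|\le(\gamma/8+c_2m^2)\tau W_n\le\tfrac14\gamma\tau W_n .
$$

Hence $\mathcal TZ\in\mathcal Z$ by Lemma 5. According to Theorem 1, $\mathcal T$ has a fixed point in $\mathcal Z$, and this fixed point is $U$. Therefore

$$
|U_n-u(t_n)|\le(c_3\gamma+c_1)\tau W_n .
$$

The error of linear interpolation of $u$ at $t$ is at most $\tau\operatorname{osc}(t,\tau)$. Using Lemma 3(ii) and (iii) with $r=0$, we arrive at the pointwise estimate

$$
|U_\tau(t)-u(t)|\le C_m\,\tau\,W(t)\qquad(0\le t\le T).\tag{5.8}
$$

Lemma 3(i) and (iv) give $\|W\|_{L^p(0,T)}\le C_m\tau^{1/p}$ for $2\le p\le\infty$. This proves (i).

Lebesgue's differentiation theorem for $\mu$ shows that $\Theta=\sup_{0<\ell\le1}d_\ell(t)/\ell^2$ is finite for a.e. $(y,t)$. It is at least 1 and does not depend on $\tau$. For small $\tau$ and $\epsilon\in[\tau,2]$, the value $\ell=\sqrt{\epsilon/2}$ is allowed in (4.4), and it gives $\omega_\epsilon\le C\Theta\sqrt\epsilon$. Thus $W\le C\Theta\sqrt\tau$, and (ii) follows from (5.8). $\square$

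## 6. APPENDIX I

We verify Assumption 1 for the form

$$
a(v,w)=\int_\Omega\Big(\sum_{i,j=1}^da_{ij}(y)\,\partial_iv\,\partial_jw+a_0(y)\,vw\Big)dy .
$$

Here $(a_{ij})$ is symmetric, bounded and uniformly positive definite, and $0\le a_0\in L^\infty(\Omega)$. We consider three cases:

(a) $\Omega$ is a bounded connected $C^2$ domain, the $a_{ij}$ are Lipschitz continuous, and $V=H^1_0(\Omega)$;

(b) $\Omega$ is a bounded connected Lipschitz domain, the $a_{ij}$ are measurable, and $V=H^1(\Omega)$;

(c) $\Omega$ is a flat torus, the $a_{ij}$ are measurable, and $V=H^1(\Omega)$.

**Proposition 1.** *Assumption 1 holds in each of the cases* (a)–(c).

*Proof.* Conditions (1-i) and (1-ii) are immediate. For (1-iii) we use the known two-sided bounds for the kernel $p_t$ of $P_t$. For $0<t\le1$,

$$
c^{-1}\Phi_t\,e^{-c|x-y|^2/t}\le p_t(x,y)\le c\,\Phi_t\,e^{-|x-y|^2/(ct)},\qquad\Phi_t=t^{-d/2}\varrho_t(x)\varrho_t(y).\tag{6.1}
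$$

In case (a), $\varrho_t(x)=\min\{1,\operatorname{dist}(x,\partial\Omega)/\sqrt t\}$; see [24] for the Laplacian and [10] for variable coefficients. In the other two cases $\varrho_t=1$; see [13] for (b). Case (c) follows from [1] by periodization, with $|x-y|$ the distance on the torus. The term $a_0$ changes the kernel only by a factor between $e^{-t\|a_0\|_\infty}$ and 1. In the rest of this proof, constants depend on $c$ and $d$.

We pass to the time derivative by an argument of DAVIES [11]. Fix $x,y$ and $t\le1/2$. The function

$$
F(z)=\big(e^{-(z-t/2)A}p_{t/4}(x,\cdot),\ p_{t/4}(y,\cdot)\big)
$$

is holomorphic in the disc $|z-t|<t/2$, and it equals $p_z(x,y)$ for real $z$. In this disc,

$$
|F(z)|\le\big(p_{t/2}(x,x)\,p_{t/2}(y,y)\big)^{1/2}\le C\Phi_t .
$$

On the real diameter, (6.1) gives $|F|\le C\Phi_te^{-|x-y|^2/(2ct)}$. Apply the two-constants theorem in each half-disc. It yields $|F(z)|\le C\Phi_te^{-|x-y|^2/(c't)}$ for $|z-t|\le t/4$, with some constant $c'$.

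Put $\sigma=\max\{2,cc'\}$. Cauchy's estimate and the lower bound in (6.1) now give

$$
|\partial_tp_t(x,y)|\le\frac Ct\,\Phi_t\,e^{-|x-y|^2/(c't)}\le\frac{c_A}t\,p_{\sigma t}(x,y)\qquad(0<t\le1/\sigma).
$$

Integration against $|v(y)|$ proves (1-iii). $\square$

## 7. APPENDIX II

The following example shows that the exponents in Theorem 2(i) are optimal among approximations by piecewise polynomials of fixed degree on a grid chosen independently of the data.

**Example 1.** Suppose that $A\psi=\alpha\psi$, where $\alpha\ge0$, $0\le\psi\in L^\infty(\Omega)$ and $\psi\ne0$. In the cases of Appendix I, the principal eigenfunction has these properties.

Take any partition of $[0,T]$ into $N$ intervals. Let $t_*$ be the midpoint of a longest interval $I$, and put

$$
u_0=t_*\psi,\qquad u_1=-\psi,\qquad\lambda_0=0,\qquad f(t)=\big(\alpha(t_*-t)-1\big)\psi .
$$

Assumption 2 holds, and $\mathcal D$ is bounded independently of the partition. Since $f(t)\le0$ for $t\ge t_*$, the solution of (P) is

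$$
u(t)=(t_*-t)^+\psi .
$$

Fix a degree $q$. By scaling, the distance in $L^p(I)$ from $(t_*-t)^+$ to the polynomials of degree at most $q$ equals $c_{p,q}|I|^{1+1/p}$, where $c_{p,q}>0$. Let $v$ be any function which is a polynomial in $t$ of degree at most $q$ on each interval of the partition. Then

$$
\|v-u\|_{L^p(\Omega\times(0,T))}\ge c_{p,q}\,\|\psi\|_{L^p(\Omega)}\,(T/N)^{1+1/p}.
$$

Taking the inner product with $\psi$, we obtain in the same way

$$
\|v-u\|_{L^\infty(0,T;H)}\ge c_{\infty,q}\,\|\psi\|_H\,T/N .
$$

Thus, uniformly over such data, these approximations cannot exceed order 1 in $L^\infty(0,T;H)$ or order $3/2$ in $L^2(0,T;H)$. The scheme $(\mathrm P_\tau)$ with $m\ge m_0$ attains both orders.
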